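# On the Limits of Tractable Regularization in Data-Driven Prescriptive Analytics: A Stochastic Dominance Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Decisions with side information are often computed by minimizing a kernel-weighted average of convex losses plus a regularizer. When the regularizer is the conditional standard deviation, the problem is nonconvex and is usually replaced by a distributionally robust surrogate. We prove that no polynomial-time method has a better guarantee than this surrogate unless P = NP. This is one case of a classification that covers all continuous regularizers.

Consider the set of loss distributions that the feasible decisions can produce. A continuous function of this set can be approximated in polynomial time if and only if its value is unchanged when all second-order dominated distributions are added. This determines the exact approximation threshold of every continuous objective, and shows that the tractable objectives are precisely the risk-averse ones.

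For the mean plus $\lambda$ standard deviations, the optimal approximation ratio is $(1+\sqrt{1+\lambda^2})/2$. With $n$ equal weights and input length $N$, this problem can be solved to high accuracy in time $N^{O(1+\lambda^2n)}$, and the exponent is optimal under the Exponential Time Hypothesis. We also show that conditional value-at-risk is the best polynomial-time surrogate for value-at-risk.

**Keywords:** stochastic optimization; side information; variance regularization; distributionally robust optimization; stochastic dominance; hardness of approximation

## 1 Introduction

Suppose that a decision maker observes covariates $\gamma$, chooses $x\in\mathcal X\subseteq\mathbb R^d$, and then pays a random loss $\ell(x,\tilde\xi)$. The Nadaraya-Watson (NW) estimator gives each past observation $(\gamma^i,\xi^i)$ a weight $w_i$ that reflects how close $\gamma^i$ is to $\gamma$. Write $\ell_i(x)=\ell(x,\xi^i)$ and $\ell(x)=(\ell_1(x),\dots,\ell_n(x))$. To control overfitting, Srivastava, Wang, Hanasusanto and Ho (2021) add the weighted standard deviation to the weighted mean:

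$$
\min_{x\in\mathcal X}F(\ell(x)),\qquad F(y)=w^\top y+\lambda\sqrt{V(y)},\qquad V(y)=\sum_{i=1}^n w_i(y_i-w^\top y)^2. \tag{RNW}
$$

They offer three formulations. Affine losses give a second-order cone program. Convex piecewise affine losses give a mixed-integer program. General convex losses with values in $[0,1]$ are handled by a distributionally robust optimization (DRO) problem whose objective is within $\lambda^2$ of (RNW).

This raises three questions. Can an efficient method do better than DRO? Why does a second affine piece change the problem so much? Which other regularizers can be used at all? The following example shows the difficulty.

**Example 1 (Ten scenarios).** Take ten equal weights, $\lambda=3/4$ and $\mathcal X=[-1,1]$. Nine scenarios have loss $1$, and the tenth has loss $|x|$. The objective of (RNW) is

$$
1-\tfrac1{10}(1-|x|)+\tfrac34\cdot\tfrac3{10}(1-|x|)=1+\tfrac18(1-|x|).
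$$

The regularizer thus asks us to maximize a convex loss. The DRO objective equals $1$ at every $x$, so a DRO solution can be suboptimal by $1/8$.

One might expect a more careful algorithm to avoid this error. We show that, for $\lambda=3/4$, no polynomial-time algorithm guarantees an error below $1/8$ unless P = NP. The reason is general: about the loss distributions of a convex stochastic program, polynomial time reveals exactly what second-order stochastic dominance reveals.

### 1.1 Literature Review

Kernel-weighted stochastic programs were studied by Hannah, Powell and Blei (2010) and Bertsimas and Kallus (2020). Wang, Hanasusanto and Ho (2024) give finite-sample guarantees. Maurer and Pontil (2009) proposed sample variance penalization, and Duchi and Namkoong (2019) developed its convex $\chi^2$ surrogate. The statistical merits of such schemes are examined by Van Parys, Mohajerin Esfahani and Kuhn (2021), Bennouna and Van Parys (2021), and Lam and Wang (2026). Our question is computational.

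The closest earlier work is Ahmed (2006). He proves that exact minimization of the mean-variance objective is NP-hard for stochastic linear programs, and he identifies mean-risk objectives that preserve convexity. Exact value-at-risk and chance-constrained problems are also NP-hard (Benati and Rizzi 2007; Luedtke, Ahmed and Nemhauser 2010). Nemirovski and Shapiro (2006) show that conditional value-at-risk is best within a family of convex approximations. These results concern particular objectives and do not give approximation thresholds against arbitrary algorithms.

Our upper bounds build on known tools. Ogryczak and Ruszczyński (1999) relate mean-risk models to stochastic dominance. Dentcheva and Ruszczyński (2003) optimize under dominance constraints. Luedtke (2008) and Armbruster and Luedtke (2015) express these constraints through the couplings of Strassen (1965). Monotone hulls of risk functionals appear in Filipović and Kupper (2007) and Maccheroni et al. (2009).

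Our main lower bound starts from Label Cover. Its use for nonlinear programming goes back to Feige and Lovász (1992) and Bellare and Rogaway (1995). We impose its constraints as linear equations, as do Guruswami et al. (2016) and Briët, Regev and Saket (2017) for norm problems. We encode labels by a variant of the long code of Bellare, Goldreich and Sudan (1998). The new step is to hide an arbitrary Strassen coupling in this encoding. The conclusion resembles the theorem of Raghavendra (2008) that one relaxation is optimal for all constraint satisfaction problems, but it does not need the Unique Games Conjecture.

### 1.2 Our Contributions

1. We classify the continuous properties of a stochastic program's loss distributions that can be approximated in polynomial time (Theorems 1 and 2). The result allows several loss criteria and dependence on covariates.
2. We obtain the exact approximation threshold of every continuous objective (Theorem 3). For convex losses, the threshold is zero exactly when the objective respects second-order dominance. For affine losses, it is zero exactly when the objective is averse to mean-preserving spreads.
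3. We determine the complexity of (RNW) as a function of $\lambda^2n$ (Theorems 4 and 5). With equal weights and bounded $\lambda^2n$, it is solvable in polynomial time despite its nonconvexity.
4. We prove that $\chi^2$-DRO is an optimal polynomial-time approximation of (RNW) (Theorem 6), and that conditional value-at-risk is optimal for value-at-risk (Corollary 3).

Section 2 gives the background and Section 3 the classification. Section 4 treats (RNW), Section 5 treats DRO, and Section 6 gives further examples. The longer proofs are in the appendices.

**Notation and terminology.** We write $[n]=\{1,\dots,n\}$, $\Delta^n$ for the probability simplex, and $\delta_y$ for a point mass. Tildes mark random variables, and vector inequalities are componentwise. A law is *rational* if it has finitely many atoms, with rational locations and masses. It is *NP-hard to distinguish* two cases if a polynomial-time map sends satisfiable 3-CNF formulas to the first case and unsatisfiable ones to the second. ETH denotes the Exponential Time Hypothesis.

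## 2 Background

### 2.1 Instances and Attainable Laws

Fix integers $p\ge0$ and $r\ge1$. An *instance* $I$ consists of the following rational data:

- a nonempty polytope $\mathcal X\subseteq\mathbb R^d$, given by linear inequalities;
- positive weights $w\in\Delta^n$ and features $z^1,\dots,z^n\in[0,1]^p$;
- losses $\ell_i:\mathcal X\to[0,1]^r$ for $i\in[n]$.

In the *affine class*, each component of each loss is affine. In the *convex class*, it is a maximum of at most $m$ affine pieces. The numbers $d,n,m$ belong to the input. The features hold any covariates that the objective uses directly. In (RNW) the covariates enter only through $w$, so $p=0$ and $r=1$.

Let $\mathcal P$ be the set of laws on $[0,1]^{p+r}$. We equip it with the 1-Wasserstein distance $W$ for the 1-norm, which makes it compact. Its nonempty compact subsets form a compact space under the Hausdorff distance $H$. The *attainable laws* of $I$ are

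$$
\mathcal L(I)=\{\mu_x:x\in\mathcal X\},\qquad \mu_x=\sum_{i=1}^nw_i\,\delta_{(z^i,\ell_i(x))}.
$$

An *objective* is any continuous function $\rho:\mathcal P\to\mathbb R$. We write $\mathrm{OPT}(I)=\min_{x\in\mathcal X}\rho(\mu_x)$.

### 2.2 Stochastic Dominance

Write $\mu\preceq_{\rm icx}\nu$ if there are random variables with $(\tilde z,\tilde y)\sim\mu$, $(\tilde z,\tilde y')\sim\nu$ and

$$
\mathbb E[\tilde y'\mid\tilde z,\tilde y]\ge\tilde y .
$$

Write $\mu\preceq_{\rm cx}\nu$ if this can be arranged with equality. For $p=0$ and $r=1$, Strassen's theorem identifies these relations with the increasing convex order and the convex order (Shaked and Shanthikumar 2007, Chapters 3 and 4). The first is second-order stochastic dominance for losses. We call $\rho$ *risk-averse* if it is nondecreasing for $\preceq_{\rm icx}$.

The symbol $\preceq$ means $\preceq_{\rm cx}$ in the affine class and $\preceq_{\rm icx}$ in the convex class. Define

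$$
\mathcal L^\uparrow(I)=\{\nu\in\mathcal P:\mu_x\preceq\nu\text{ for some }x\in\mathcal X\}.
$$

Equivalently, $\nu\in\mathcal L^\uparrow(I)$ if and only if there are $x\in\mathcal X$ and laws $\kappa_i$ on $[0,1]^r$, which we call *lotteries*, such that

$$
\nu=\sum_iw_i\,\delta_{z^i}\otimes\kappa_i,\qquad
\operatorname{mean}(\kappa_i)\ \begin{cases}=\ell_i(x)&\text{in the affine class},\\ \ge\ell_i(x)&\text{in the convex class}.\end{cases} \tag{1}
$$

This set is compact and contains $\mathcal L(I)$.

We will use two elementary facts. First, unbiased random rounding moves a lottery to a uniform grid of mesh $\eta$, keeps its mean, and changes $\nu$ by at most $r\eta$. Second, the pairs $(x,\kappa)$ in (1) whose lotteries lie on a fixed finite rational set form a rational polytope. Rational points are dense in such a polytope.

### 2.3 Label Cover

A Label Cover instance is a bipartite graph with edge set $E$ and a map $\pi_e:[R]\to[R]$ for each edge $e=(u,v)$. A labeling $L$ of the vertices *satisfies* $e$ if $\pi_e(L(u))=L(v)$. We use the following consequence of the PCP theorem and parallel repetition (Arora and Safra 1998; Arora et al. 1998; Raz 1998).

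**Label Cover Theorem.** *For every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most a fraction $\eta$ of them.*

## 3 Approximation Thresholds via Stochastic Dominance

Unless a class is named, the results of this section hold in both classes. The accuracy $\epsilon$ is fixed, and algorithms may depend on it.

### 3.1 The Attainable Laws

The set $\mathcal L^\uparrow(I)$ can be computed by linear programming.

**Proposition 1.** *For every $\epsilon>0$ there are a finite set $\mathcal N\subset\mathcal P$ and a polynomial-time algorithm that, given $I$, returns $\mathcal N(I)\subseteq\mathcal N$ with $H(\mathcal N(I),\mathcal L^\uparrow(I))\le\epsilon$. For each $\nu\in\mathcal N(I)$ it also returns a decision $x$ and a law $\nu'\succeq\mu_x$ with $W(\nu,\nu')\le\epsilon$.*

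*Proof.* We may take $\epsilon$ rational. Fix an $\epsilon/2$-net $\mathcal N$ of rational laws and a grid of mesh at most $\epsilon/(2r)$. For each $\nu\in\mathcal N$, minimize $W(\nu,\nu')$ over the laws $\nu'$ of the form (1) with lotteries on the grid. This is a linear program in $x$, $\kappa$ and a transport plan. Keep $\nu$ if the minimum is at most $\epsilon$.

Every retained law is within $\epsilon$ of $\mathcal L^\uparrow(I)$. Conversely, each element of $\mathcal L^\uparrow(I)$ is within $\epsilon/2$ of its rounding and within $\epsilon/2$ of a net point. That net point is retained. ∎

Our main theorem says that nothing more can be computed. Every instance can be turned into a family in which it is hard to tell whether the attainable laws are the original ones or all the dominated ones.

**Theorem 1 (Indistinguishability).** *Fix an instance $I$ and $\epsilon>0$. There is a polynomial-time map from 3-CNF formulas $\varphi$ to equally weighted instances $I_\varphi$ of the same class such that:*

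*(a) $\mathcal L(I)\subseteq\mathcal L(I_\varphi)\subseteq\mathcal L^\uparrow(I)$ for every $\varphi$;*

*(b) if $\varphi$ is satisfiable, then $H(\mathcal L(I_\varphi),\mathcal L^\uparrow(I))\le\epsilon$;*

*(c) if $\varphi$ is unsatisfiable, then $H(\mathcal L(I_\varphi),\mathcal L(I))\le\epsilon$.*

*Any prescribed rational law in $\mathcal L^\uparrow(I)$ can be made exactly attainable in case (b). If the losses of $I$ do not depend on $x$, then those of $I_\varphi$ have at most two pieces.*

The proof is in Appendix A. We give each label of a Label Cover instance its own independent draw from a lottery, and the decision maker chooses mixtures of labels. A satisfying labeling selects a single draw and reproduces the lottery. If no good labeling exists, every feasible mixture is diffuse at most vertices, and the draws average out.

Now let $\Phi$ be a continuous real function of a nonempty compact subset of $\mathcal P$. Examples are optimal values, values of problems with penalized risk constraints, and the distance to a target law. Call $\Phi$ *approximable* if, for every $\epsilon>0$, some polynomial-time algorithm computes $\Phi(\mathcal L(I))$ within $\epsilon$.

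**Theorem 2 (Classification).** *Assume P ≠ NP. Then $\Phi$ is approximable if and only if $\Phi(\mathcal L(I))=\Phi(\mathcal L^\uparrow(I))$ for every instance $I$.*

*Proof.* The function $\Phi$ is uniformly continuous. If the equality always holds, apply Proposition 1 and read an approximation of $\Phi(\mathcal N(I))$ from a finite table. If it fails at $I$, apply Theorem 1 with a small $\epsilon$. A sufficiently accurate value of $\Phi(\mathcal L(I_\varphi))$ then decides whether $\varphi$ is satisfiable. ∎

### 3.2 Suboptimality Bounds

For an objective $\rho$ and $c\ge\min\rho$, define

$$
S_\rho(c)=\sup\{\rho(\mu):\mu\preceq\nu,\ \rho(\nu)\le c\},\qquad
G_\rho=\sup_{\mu\preceq\nu}\{\rho(\mu)-\rho(\nu)\}. \tag{2}
$$

Thus $G_\rho=\sup_c\{S_\rho(c)-c\}$. These quantities depend only on the objective and the order.

**Theorem 3 (Exact thresholds).** *Let $\rho$ be an objective and let $\epsilon>0$.*

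*(i) A polynomial-time algorithm finds a decision $\hat x$ with*

$$
\rho(\mu_{\hat x})\le S_\rho(\mathrm{OPT}+\epsilon)\le\mathrm{OPT}+G_\rho+\epsilon .
$$

*(ii) For every $c\ge\min\rho$, it is NP-hard to distinguish $\mathrm{OPT}\le c+\epsilon$ from $\mathrm{OPT}\ge S_\rho(c)-\epsilon$. This holds with equal weights and at most two pieces.*

*(iii) Assume P ≠ NP. No polynomial-time algorithm guarantees suboptimality $G_\rho-\epsilon$. In particular, $\rho$ can be minimized to every fixed accuracy in polynomial time if and only if it is nondecreasing for $\preceq$.*

*Proof.* (i) Run Proposition 1 at an accuracy for which $\rho$ varies by at most $\epsilon/2$. Select $\nu\in\mathcal N(I)$ with the least value of $\rho$, and let $\hat x,\nu'$ be the accompanying decision and law. Since $\mathcal L(I)\subseteq\mathcal L^\uparrow(I)$, we have $\rho(\nu')\le\mathrm{OPT}+\epsilon$. The claim follows from $\mu_{\hat x}\preceq\nu'$.

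(ii) We first show that every pair $\mu\preceq\nu$ is a limit of rational pairs in the same order. Take a coupling as in Section 2.2 and partition the range of $(\tilde z,\tilde y)$ into small cells. For each cell $i$ of positive probability $w_i$, choose a nearby rational feature $z^i$. Let $y_i$ be the conditional mean of $\tilde y$, and let $\kappa_i$ be the conditional law of $\tilde y'$, rounded to a fine grid. The relations (1) hold with $y_i$ in place of $\ell_i(x)$. They are linear in $(y,\kappa)$, so we can perturb $(w,y,\kappa)$ to rational values while keeping them.

Hence there are rational $\mu\preceq\nu$ with $\rho(\nu)\le c+\epsilon$ and $\rho(\mu)\ge S_\rho(c)-\epsilon/2$. Let $I$ have constant losses and $\mathcal L(I)=\{\mu\}$. Apply Theorem 1 with prescribed law $\nu$, at an accuracy for which $\rho$ varies by at most $\epsilon/2$.

(iii) The objective value of a given decision can be computed to any fixed accuracy by locating its law in a finite net. An algorithm with error $G_\rho-\epsilon$ would therefore separate the cases in (ii), applied with accuracy $\epsilon/4$ and with $S_\rho(c)-c>G_\rho-\epsilon/4$. Finally, $G_\rho=0$ exactly when $\rho$ is nondecreasing. ∎

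**Remark 1.** Suppose that $\rho$ is convex as a function of the loss vector. In the convex class, one convex program then replaces the linear programs of Proposition 1. Minimize $\rho(\sum_iw_i\delta_{(z^i,y_i)})$ subject to $x\in\mathcal X$ and $\ell_i(x)\le y_i\le1$. The optimal value is at most $\mathrm{OPT}$, so every solution satisfies $\rho(\mu_x)\le S_\rho(\mathrm{OPT})$. The epigraph relaxation is thus optimal for every convex regularizer.

**Remark 2.** Our reduction creates $O(|E|)$ scenarios. For fixed $\eta$, Moshkovitz and Raz (2010) prove the Label Cover Theorem with $|E|=|\varphi|^{1+o(1)}$. Under ETH, the lower bounds therefore extend to running time $2^{n^{1-\alpha}}$ times a polynomial, for every $\alpha>0$.

For objectives that are averse to spreads, the lower bound needs no constraints other than bounds on the variables. The proof is in Appendix B.

**Proposition 2.** *If $\rho$ is nondecreasing for $\preceq_{\rm cx}$, then the hardness in Theorem 3(ii) for the convex class also holds with $\mathcal X=[0,1]^d$ and a bounded number of pieces.*

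### 3.3 Extension to Out-of-Sample Performance

More data do not remove the threshold. Take $p=0$, $r=1$, i.i.d. observations and weights that depend only on the covariates. Let $\mu_x^t$ be the true law of $\ell(x,\tilde\xi)$ given covariate $t$. Suppose that $W(\mu_x^t,\mu_x^\gamma)\le C\|t-\gamma\|$ for all $x$ and $t$, that the loss is $M$-Lipschitz in $x$, and that $\mathcal X$ has diameter $D$. Let $\omega_\rho$ be the modulus of continuity of $\rho$. For $\eta,\delta\in(0,1)$, set

$$
e_n=C\sum_iw_i\|\gamma^i-\gamma\|+2M\eta+\|w\|_2\left(\frac12+\sqrt{\frac12\log\frac{(1+2D/\eta)^d}{\delta}}\right).
$$

**Corollary 1.** *Consider the true problem $\min_x\rho(\mu_x^\gamma)$. With probability at least $1-\delta$, an exact empirical minimizer has suboptimality at most $2\omega_\rho(e_n)$, and the algorithm of Theorem 3 has suboptimality at most $G_\rho+\epsilon+2\omega_\rho(e_n)$. Unless NP ⊆ BPP, no randomized polynomial-time algorithm with access to samples guarantees $G_\rho-\epsilon$ with probability $2/3$.*

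*Proof.* Condition on the covariates and put $\bar\mu_x=\sum_iw_i\mu_x^{\gamma^i}$. By convexity of $W$, the first term of $e_n$ bounds $W(\bar\mu_x,\mu_x^\gamma)$. The distance $W(\mu_x,\bar\mu_x)$ is the integral over $[0,1]$ of the absolute difference of the distribution functions, so its mean is at most $\|w\|_2/2$. Changing observation $i$ changes it by at most $w_i$.

McDiarmid's inequality and a union bound over an $\eta$-net of $\mathcal X$ give $\sup_xW(\mu_x,\mu_x^\gamma)\le e_n$ with probability at least $1-\delta$. Both upper bounds follow. For the lower bound, let $\tilde\xi$ be a uniformly random scenario of the hard instance in Theorem 3, independent of the covariates. ∎

## 4 The Conditional Standard Deviation Regularizer

We now return to (RNW). We assume that $\lambda^2>0$ is rational and denote the objective by $\rho_\lambda$.

### 4.1 The Approximation Threshold

**Proposition 3.** *The threshold of $\rho_\lambda$ is zero in the affine class. In the convex class it equals*

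$$
G(\lambda)=\frac{\sqrt{1+\lambda^2}-1}{2},
$$

*and $S_{\rho_\lambda}(1)=1+G(\lambda)$.*

*Proof.* A mean-preserving spread cannot decrease the variance, which proves the first claim. In the convex class we may therefore replace $\tilde y'$ by its conditional mean $\tilde y+\tilde s$, where $0\le\tilde s\le1$. Put $\theta=\mathbb E\tilde s$. The triangle inequality for standard deviations and the Cauchy-Schwarz inequality give

$$
\rho_\lambda(\mu)-\rho_\lambda(\nu)\le-\theta+\lambda\sqrt{\theta(1-\theta)}
=\frac{(1-2\theta)+2\lambda\sqrt{\theta(1-\theta)}-1}{2}\le G(\lambda).
$$

Equality holds for $\nu=\delta_1$ and $\mu=\theta\delta_0+(1-\theta)\delta_1$ with $1-2\theta=(1+\lambda^2)^{-1/2}$. ∎

By Theorem 3, it is NP-hard to distinguish $\mathrm{OPT}\le1+\epsilon$ from $\mathrm{OPT}\ge1+G(\lambda)-\epsilon$. This holds with two pieces, and by Proposition 2 it also holds on a cube with a bounded number of pieces. The gap between the affine and the piecewise affine formulations of Srivastava et al. is therefore unavoidable.

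### 4.2 A High-Accuracy Scheme and Its Limits

In applications, $\lambda$ decreases with the sample size. We therefore let $\lambda^2$ be part of the input, whose length we denote by $N$. Define

$$
k=\max\Big\{|T|:T\subseteq[n],\ \sum_{i\in T}w_i<\frac{\lambda^2}{1+\lambda^2}\Big\}.
$$

With equal weights, $k<\lambda^2n$.

**Theorem 4.** *For every $\epsilon\in(0,1)$, an $\epsilon$-optimal solution of (RNW) can be found by solving at most $(nm+1)^k$ second-order cone programs. The total time is $(nm+1)^k\operatorname{poly}(N,\log(1/\epsilon))$.*

The proof, in Appendix C, shows that at an optimum only $k$ scenarios can be ones whose loss the objective would like to increase. It suffices to guess their active pieces. For a box kernel with $n$ points in its window and $\lambda=C/\sqrt n$, the scheme runs in polynomial time for every fixed $C$. The next theorem, proved in Appendix D, shows that the dependence on $k$ is necessary.

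**Theorem 5.** *Fix $\epsilon,\alpha\in(0,1)$. The following statements hold for (RNW) with equal weights.*

*(i) Guaranteeing suboptimality $(1-\epsilon)G(\lambda)$ is NP-hard, even when $\lambda^2\le n^{\alpha-1}$.*

*(ii) Unless FPT = W[1], no algorithm guarantees suboptimality $(1-\epsilon)G(\lambda)$ in time $f(k)\operatorname{poly}(N)$ for a computable $f$.*

*(iii) Under ETH, no algorithm guarantees suboptimality $1/(2n)$ in time $f(k)N^{o(k)}$ for a computable $f$.*

## 5 Optimality of Distributionally Robust Optimization

The surrogate of Duchi and Namkoong (2019), in the weighted form of Srivastava et al. (2021), is

$$
\mathrm{DRO}(I)=\min_{x\in\mathcal X}\bar F(\ell(x)),\qquad
\bar F(y)=\max\Big\{q^\top y:q\in\Delta^n,\ \sum_i\frac{(q_i-w_i)^2}{w_i}\le\lambda^2\Big\}. \tag{DRO}
$$

We use the radius that appears in the latter paper's proof. The problem is convex, and it is a second-order cone program for our instances.

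**Theorem 6 (Optimality of DRO).** *In the convex class, the following hold.*

*(i) $\mathrm{DRO}(I)=\min\{\rho_\lambda(\nu):\nu\in\mathcal L^\uparrow(I)\}$.*

*(ii) Every solution $\hat x$ of (DRO) satisfies $F(\ell(\hat x))\le S_{\rho_\lambda}(\mathrm{OPT})\le\mathrm{OPT}+G(\lambda)$ and*

$$
F(\ell(\hat x))\le\frac{1+\sqrt{1+\lambda^2}}{2}\,\mathrm{OPT}. \tag{3}
$$

*Inequality (3) holds for all nonnegative losses. For fixed $\lambda$, achieving any smaller constant ratio is NP-hard.*

*(iii) Fix any instance $I$ and $\epsilon>0$. Among instances $I'$ with $\mathrm{DRO}(I')=\mathrm{DRO}(I)$, it is NP-hard to distinguish $\mathrm{OPT}(I')\le\mathrm{DRO}(I)+\epsilon$ from $\mathrm{OPT}(I')\ge\mathrm{OPT}(I)-\epsilon$.*

*Proof.* Let $\mathcal E=\{q\in\mathbb R^n:\sum_iq_i=1,\ \sum_iq_i^2/w_i\le1+\lambda^2\}$. Its nonnegative elements form the ambiguity set in (DRO). By the Cauchy-Schwarz inequality, $F(y)=\max_{q\in\mathcal E}q^\top y$. Since $\mathcal E$ is compact and convex, the minimax theorem gives

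$$
\inf_{y'\ge y}F(y')=\max_{q\in\mathcal E}\inf_{y'\ge y}q^\top y'=\bar F(y).
$$

Truncating $y'$ at $1$ increases neither its mean nor its variance. For $y\in[0,1]^n$, the infimum is therefore attained at some $y'\le1$. Replacing lotteries by their means cannot increase $\rho_\lambda$, so (i) follows. We also obtain a law $\nu\succeq\mu_{\hat x}$ with $\rho_\lambda(\nu)=\mathrm{DRO}(I)\le\mathrm{OPT}$. This proves the first claim of (ii).

For (3), take $q\in\mathcal E$, let $q_+$ be its positive part, and let $c$ be the total mass of $q_+$. Then

$$
1\le c=\frac{1+\|q\|_1}2\le\frac{1+\sqrt{1+\lambda^2}}2,
$$

and $q_+/c$ is a nonnegative element of $\mathcal E$. For $y\ge0$ we get $q^\top y\le c\bar F(y)$. Hence $\bar F(y)\le F(y)\le(1+G(\lambda))\bar F(y)$, which implies (3). The hardness claim follows from Theorem 3(ii) at $c=1$ and Proposition 3.

For (iii), a lottery of lotteries is a lottery, so Theorem 1(a) gives $\mathcal L^\uparrow(I_\varphi)=\mathcal L^\uparrow(I)$. Now apply (i) and Theorem 1(b) and (c). ∎

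Part (iii) says that every gap of the surrogate, on any instance, is also an NP-hardness gap.

Robust objectives also generate all the tractable regularizers. For a law $\mu$ on $\mathbb R$, put

$$
\mathrm{VaR}_\alpha(\mu)=\inf\{t:\mu((t,\infty))\le\alpha\},\qquad
\mathrm{CVaR}_\alpha(\mu)=\frac1\alpha\int_0^\alpha\mathrm{VaR}_u(\mu)\,du .
$$

On a weighted sample, $\mathrm{CVaR}_\alpha$ is the worst-case mean over $\{q\in\Delta^n:q\le w/\alpha\}$.

**Corollary 2.** *Assume P ≠ NP. Let $\rho$ be defined on compactly supported laws on $\mathbb R$ and be continuous on the laws of each bounded interval. Suppose that adding a constant to the loss adds that constant to $\rho$. Then $\rho$ can be minimized to every fixed accuracy in polynomial time, in the convex class on every fixed bounded range, if and only if*

$$
\rho(\mu)=\min_{b\in\mathcal B}\ \sup_{0<\alpha\le1}\{\mathrm{CVaR}_\alpha(\mu)-b(\alpha)\} \tag{4}
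$$

*for some family $\mathcal B$ of real functions.*

*Proof.* By rescaling and Theorem 3, the computational property is equivalent to risk aversion. The equivalence of risk aversion and (4) is due to Mao and Wang (2020), and we recall the argument. The relation $\mu\preceq_{\rm icx}\nu$ holds exactly when $\mathrm{CVaR}_\alpha(\mu)\le\mathrm{CVaR}_\alpha(\nu)$ for all $\alpha$ (Shaked and Shanthikumar 2007, Chapter 4). So (4) is risk-averse.

Conversely, let $c=\sup_\alpha\{\mathrm{CVaR}_\alpha(\mu)-\mathrm{CVaR}_\alpha(\nu)\}$. The shift of $\mu$ by $-c$ precedes $\nu$, so $\rho(\mu)\le\rho(\nu)+c$, with equality at $\nu=\mu$. Take the functions $b_\nu(\alpha)=\mathrm{CVaR}_\alpha(\nu)-\rho(\nu)$. ∎

Thus every such tractable objective is a lower envelope of penalized DRO objectives.

Value-at-risk is discontinuous, but Theorem 1 still applies. If some decision has loss law $\nu$, then minimizing CVaR by linear programming (Rockafellar and Uryasev 2000) yields a decision with $\mathrm{VaR}_\alpha\le\mathrm{CVaR}_\alpha(\nu)$. This guarantee cannot be improved for any $\nu$.

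**Corollary 3.** *Fix a rational law $\nu$ on $[0,1]$, $\alpha\in(0,1)$ and $\epsilon>0$. Consider affine instances in which some decision has loss law exactly $\nu$. Unless P = NP, no polynomial-time algorithm always finds a decision with $\mathrm{VaR}_\alpha\le\mathrm{CVaR}_\alpha(\nu)-\epsilon$.*

*Proof.* Choose a rational $\alpha'\in(\alpha,1)$ such that $c=\mathrm{CVaR}_{\alpha'}(\nu)>\mathrm{CVaR}_\alpha(\nu)-\epsilon/2$. Collapse the upper $\alpha'$-tail of $\nu$ to its mean $c$. This gives a rational law $\mu\preceq_{\rm cx}\nu$. Every law with $\mathrm{VaR}_\alpha\le c-\epsilon/2$ has distance at least $(\alpha'-\alpha)\epsilon/2$ from $\mu$. Apply Theorem 1 at a smaller accuracy, with $\mathcal L(I)=\{\mu\}$ and prescribed law $\nu$. The algorithm would find the required decision exactly when $\varphi$ is satisfiable. ∎

## 6 Further Examples

Theorem 3 reduces the approximability of an objective to the calculation of (2).

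**Expected disutility.** Let $\rho(\mu)=\int u\,d\mu$ with $u$ continuous. The least value of $\int u\,d\kappa$ over lotteries allowed at a loss $y$ is $\check u(y)$. Here $\check u$ is the greatest convex minorant of $u$ in the affine class, and its greatest nondecreasing convex minorant in the convex class. Hence $G_\rho=\max(u-\check u)$. Convexifying a nonconvex disutility is therefore optimal.

**Distortion objectives.** Let $\rho_\psi(\mu)=\int_0^1\psi(\mu((t,1]))\,dt$, where $\psi$ is continuous and nondecreasing with $\psi(0)=0$ and $\psi(1)=1$. Let $\psi^*$ be its least concave majorant. In both classes, the threshold is $\max(\psi^*-\psi)$. The upper bound holds because $\rho_{\psi^*}$ is a mixture of CVaRs and is thus risk-averse.

For the lower bound, let $\nu$ be Bernoulli with mean $u\in[a,b]$, where $a<b$. Let $\mu$ put masses $a$, $b-a$ and $1-b$ at $1$, $(u-a)/(b-a)$ and $0$. Then $\mu\preceq_{\rm cx}\nu$ and $\rho_\psi(\nu)=\psi(u)$, while $\rho_\psi(\mu)$ is the value at $u$ of the chord of $\psi$ over $[a,b]$.

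**Mean plus $\lambda$ times the variance.** In the convex class, the threshold is zero exactly when $\lambda\le1/2$. Spreads never decrease this objective. Its derivative in a direction $\tilde s\ge0$ is $\mathbb E[\tilde s(1+2\lambda(\tilde y-\mathbb E\tilde y))]$, which is nonnegative when $\lambda\le1/2$. For $\lambda>1/2$ it is negative if $\tilde y$ is Bernoulli with mean close to one and $\tilde s=1-\tilde y$.

**Signed kernels.** Higher-order kernels and kernel ridge regression can produce negative weights (Bertsimas and Koduri 2022). For $\rho(\mu)=\int K(z)y\,d\mu(z,y)$ with $K$ continuous, (2) gives threshold zero in the affine class and $\max\{0,-\min K\}$ in the convex class.

## 7 Concluding Remarks

Consistency with second-order stochastic dominance is usually imposed for economic reasons. We have shown that it is also the exact condition for approximate minimization over convex losses in polynomial time. When it fails, the largest violation is the approximation threshold. For the regularized NW scheme, the $\chi^2$ surrogate attains this threshold.

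These are worst-case statements about the chosen objective. They do not say that an exact minimizer of (RNW) has a lower expected loss than the DRO solution. The general algorithm is polynomial for fixed accuracy, but its number of linear programs grows rapidly with $1/\epsilon$. Special feasible sets can also be easier. For affine losses on a simplex, sparse mixtures give approximation schemes beyond the risk-averse class (compare Cheng et al. 2015). Classifications for other fixed families of feasible sets, and for multistage problems, remain open.

## Appendix A. Proof of Theorem 1

**Target laws.** By compactness and the two facts in Section 2.2, the set $\mathcal L^\uparrow(I)$ contains an $\epsilon$-net $\nu^1,\dots,\nu^J$ in which each $\nu^j$ has the form (1) with a rational decision $x^j$ and rational lotteries $\kappa_i^j$. A prescribed rational law can be added to the list, because its representations (1) form a nonempty rational polytope. Put

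$$
y_i^j=\ell_i(x^j),\qquad \bar y_i^j=\operatorname{mean}(\kappa_i^j)\ge y_i^j .
$$

These objects depend on $I$ and $\epsilon$, but not on $\varphi$. Apply the Label Cover Theorem to $\varphi$ with $\eta=(\epsilon/2r)^2$.

**Scenarios.** A scenario of $I_\varphi$ is an outcome of the following experiment.

1. Draw $i\in[n]$ with probability $w_i$, and independently draw a uniform edge $e=(u,v)$.
2. For all $j\in[J]$ and $a\in[R]$, independently draw $\tilde V_a^j\sim\kappa_i^j$.
3. Independently draw uniform signs $\tilde\sigma_a\in\{-1,1\}$ for $a\in[R]$.

The feature of the scenario is $z^i$. Each outcome has probability $1/|E|$ times a rational number from a fixed finite list. Replicating outcomes therefore gives $O(|E|)$ equally weighted scenarios.

Define $\tilde U_a^j=(y_i^j/\bar y_i^j)\tilde V_a^j$ componentwise, with $0/0=1$. Then

$$
0\le\tilde U_a^j\le\tilde V_a^j\le1,\qquad \mathbb E[\tilde U_a^j\mid i,e]=y_i^j. \tag{A.1}
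$$

In the affine class, $\tilde U_a^j=\tilde V_a^j$.

**Decisions.** A decision consists of $x\in\mathcal X$, numbers $t_j\ge0$, and vectors $g_u^j\in\mathbb R_+^R$ for every $j$ and every vertex $u$ on either side of the graph. For all vertices, edges $e=(u,v)$, labels $b$ and indices $j$, we require

$$
\sum_jt_j\le1,\qquad \sum_ag_{u,a}^j=t_j,\qquad g_{v,b}^j=\sum_{a:\pi_e(a)=b}g_{u,a}^j. \tag{A.2}
$$

**Losses.** For a scenario with edge $(u,v)$, define the linear functions

$$
\tilde A(g)=\sum_{j,a}g_{v,a}^j(\tilde U_a^j-y_i^j),\qquad
\tilde B(g)=\sum_{j,a}g_{v,a}^j\,\tilde\sigma_a(\tilde V_a^j-\tilde U_a^j).
$$

With all operations taken componentwise, its loss is

$$
\tilde\ell(x,g)=\begin{cases}\ell_i(x)+\tilde A(g)&\text{in the affine class},\\ \max\{0,\ \ell_i(x)+\tilde A(g)+|\tilde B(g)|\}&\text{in the convex class}.\end{cases} \tag{A.3}
$$

Finally, we add the constraints $0\le\tilde\ell\le1$ for every scenario. They are linear in the affine class. In the convex class the lower bound is automatic, and the upper bound is one linear inequality per piece. The result is an instance of the same class as $I$, constructed in polynomial time.

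**Proof of (a).** For every $x\in\mathcal X$, the choice $t=0$, $g=0$ is feasible and has law $\mu_x$. This proves the first inclusion and shows that the feasible set is nonempty.

For any feasible decision, (A.1) gives $\mathbb E[\tilde A(g)\mid i]=0$. Given $i$, the loss (A.3) is therefore a lottery on $[0,1]^r$. Its mean equals $\ell_i(x)$ in the affine class and is at least $\ell_i(x)$ in the convex class. By (1), the law of the decision lies in $\mathcal L^\uparrow(I)$.

**Proof of (b).** Let $L$ satisfy all edges, and fix $j$. Set $x=x^j$ and $t_j=1$, and let $g_u^j$ be the unit vector at $L(u)$ for every vertex $u$. Set all other variables to zero. Then (A.2) holds. With $a=L(v)$, the loss is

$$
y_i^j+(\tilde U_a^j-y_i^j)+|\tilde\sigma_a(\tilde V_a^j-\tilde U_a^j)|=\tilde V_a^j .
$$

It lies in $[0,1]^r$, so the decision is feasible. Its conditional law given $i$ is $\kappa_i^j$. Hence every $\nu^j$ is attained exactly. Together with (a), this proves (b).

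**Proof of (c).** Take a feasible decision and an index $j$ with $t_j>0$. Label each vertex $u$ independently according to $g_u^j/t_j$. By (A.2), the edge $e=(u,v)$ is satisfied with probability

$$
t_j^{-2}\sum_bg_{v,b}^j\sum_{a:\pi_e(a)=b}g_{u,a}^j=t_j^{-2}\|g_v^j\|_2^2 .
$$

No labeling satisfies more than a fraction $\eta$ of the edges. Therefore

$$
\frac1{|E|}\sum_{(u,v)\in E}\|g_v^j\|_2^2\le\eta\,t_j^2. \tag{A.4}
$$

This also holds when $t_j=0$.

Fix a component and an index $j$, and condition on $(i,e)$. The contribution of $j$ to $\tilde A(g)$ is a sum of independent centered variables bounded by one, with coefficients $g_{v,a}^j$. Its second moment is at most $\|g_v^j\|_2^2$. By (A.4), its unconditional expected absolute value is at most $t_j\sqrt\eta$. The same argument applies to $\tilde B(g)$, whose terms are centered because of the signs.

Since $\ell_i(x)\ge0$, taking the maximum with zero in (A.3) cannot increase the distance to $\ell_i(x)$. Thus

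$$
\mathbb E\|\tilde\ell(x,g)-\ell_i(x)\|_1\le2r\sqrt\eta\sum_jt_j\le\epsilon .
$$

The law of the decision is within $\epsilon$ of $\mu_x$. Together with (a), this proves (c).

**Two pieces.** If $\ell_i\equiv y_i$, then $y_i^j=y_i$ for all $j$, and

$$
\ell_i(x)+\tilde A(g)=\Big(1-\sum_jt_j\Big)y_i+\sum_{j,a}g_{v,a}^j\tilde U_a^j\ge0 .
$$

The maximum with zero in (A.3) is then redundant, and each component has at most two pieces. ∎

## Appendix B. Proof of Proposition 2

Take the rational pair $\mu\preceq\nu$ from the proof of Theorem 3(ii), with atoms $(z^i,y_i)$ and lotteries $\kappa_i$. Replacing each lottery by its mean $\bar y_i\ge y_i$ gives a law $\bar\nu$ with $\rho(\bar\nu)\le\rho(\nu)$.

Given a Label Cover instance, use a variable $x_u\in[0,1]^R$ for each vertex. Let $\mathbf e_a$ be the $a$-th unit vector. For $e=(u,v)$, set

$$
h_e(x)=\max\Big\{0,\ \max_{a\in[R]}\big(1-\|x_u-\mathbf e_a\|_1-\|x_v-\mathbf e_{\pi_e(a)}\|_1\big)\Big\}.
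$$

These norms are affine on the cube, so $h_e$ has $R+1$ affine pieces and takes values in $[0,1]$. Scenario $(i,e)$ has weight $w_i/|E|$, feature $z^i$ and loss $y_i+(\bar y_i-y_i)h_e(x)$. Replication makes the weights equal.

A satisfying labeling gives a point with $h_e=1$ for every edge, and its law is $\bar\nu$. Conversely, each $x_u$ is at distance less than one from at most one unit vector. Use that vector to label $u$, and label the remaining vertices arbitrarily. Every edge with $h_e(x)>0$ is then satisfied. In the unsatisfiable case, every attainable law is therefore within $r\eta$ of $\mu$. Taking $\eta$ small completes the proof. ∎

## Appendix C. Proof of Theorem 4

For $\tau\in(0,1]$, define the smooth convex function

$$
F_\tau(y)=w^\top y+\lambda\sqrt{V(y)+\tau^2}.
$$

It satisfies $F\le F_\tau\le F+\lambda\tau$.

**The algorithm.** Enumerate the sets $T\subseteq[n]$ with $|T|\le k$, together with a choice of one affine piece $a_i$ of $\ell_i$ for each $i\in T$. There are at most $(nm+1)^k$ choices. For each choice, consider the polytope

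$$
\mathcal C=\{(x,y):x\in\mathcal X,\ \ell(x)\le y\le1,\ y_i=a_i(x)\text{ for }i\in T\}.
$$

If it is nonempty, minimize $F_\tau(y)$ over it to accuracy $\tau^4/4$. The ellipsoid method does this in time $\operatorname{poly}(N,\log(1/\tau))$. Return the candidate $x$ with the least value of $F(\ell(x))$.

**A correct choice exists.** Let $x^\star$ minimize $F_\tau\circ\ell$ over $\mathcal X$. Put $y^\star=\ell(x^\star)$, $V^\star=V(y^\star)$ and $q=\nabla F_\tau(y^\star)$, so that

$$
q_i=w_i\left(1+\lambda\frac{y_i^\star-w^\top y^\star}{\sqrt{V^\star+\tau^2}}\right).
$$

Let $T=\{i:q_i<\tau^2w_i/4\}$. For $i\in T$, the value $y_i^\star$ lies more than

$$
t=(1-\tau^2/4)\sqrt{V^\star+\tau^2}/\lambda
$$

below the mean. Since $V^\star\le1/4$, we have $\lambda^2t^2\ge(1-\tau^2/2)(V^\star+\tau^2)>V^\star$. Cantelli's inequality gives

$$
\sum_{i\in T}w_i\le\frac{V^\star}{V^\star+t^2}<\frac{\lambda^2}{1+\lambda^2}.
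$$

Hence $|T|\le k$. For $i\in T$, choose a piece $a_i$ that is active at $x^\star$. Then $(x^\star,y^\star)\in\mathcal C$.

**This choice gives a good decision.** Take $(x,y)\in\mathcal C$ and put $s=y-\ell(x)\in[0,1]^n$. For $i\in T$ we have $\ell_i(x)\le y_i=a_i(x)\le\ell_i(x)$. So $s_i=0$, and $\ell_i$ is affine on the segment from $x^\star$ to $x$. For $i\notin T$ we have $q_i>0$.

It follows that $q^\top\ell(\cdot)$ is convex on this segment. Its directional derivative at $x^\star$ equals that of $F_\tau\circ\ell$, which is nonnegative. Therefore $q^\top(\ell(x)-y^\star)\ge0$. Convexity of $F_\tau$ now gives

$$
F_\tau(y)-F_\tau(y^\star)\ge q^\top(y-y^\star)\ge q^\top s\ge\frac{\tau^2}4\,w^\top s .
$$

For the computed solution, the left side is at most $\tau^4/4$. Hence $V(s)\le w^\top s\le\tau^2$, and

$$
F(\ell(x))\le F(y)+\lambda\tau\le F_\tau(y^\star)+\tau^4/4+\lambda\tau\le\mathrm{OPT}+(1+2\lambda)\tau .
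$$

Choose a rational $\tau$ between $\epsilon/(4+8\lambda)$ and $\epsilon/(2+4\lambda)$, and evaluate the candidates to accuracy $\epsilon/4$. The returned decision is $\epsilon$-optimal. ∎

## Appendix D. Proof of Theorem 5

We use three published results about a graph with clique number $\omega$ and an integer $b$ at most its number of vertices.

- For every fixed $\eta>0$, it is NP-hard to distinguish $\omega\ge b$ from $\omega\le\eta b$ (Arora and Safra 1998; Arora et al. 1998).
- The same problem is W[1]-hard with parameter $b$ (Lin 2021).
- Under ETH, one cannot decide whether $\omega\ge b$ in time $f(b)N^{o(b)}$, where $N$ is the size of the graph (Chen et al. 2006).

**The instance.** Choose $n\ge3b$, take equal weights, and set

$$
\theta=\frac bn,\qquad \lambda^2=\frac{4\theta(1-\theta)}{(1-2\theta)^2}.
$$

Then $G(\lambda)=\theta/(1-2\theta)$ and $\lambda^2/(1+\lambda^2)=4\theta(1-\theta)$. In particular, $k<4b$ and $\lambda^2n\le36b$.

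Use a variable $x_{i,v}\in[0,1]$ for each $i\in[b]$ and each vertex $v$. Impose $x_{i,u}+x_{i',v}\le1$ whenever $i\ne i'$ and the vertices $u,v$ are equal or nonadjacent. The losses are

$$
\ell_i(x)=\max\Big\{0,\ \max_v(2x_{i,v}-1)\Big\}\quad(i\le b),\qquad \ell_i(x)=1\quad(i>b).
$$

**Its optimal value.** If $\omega\ge b$, assign distinct vertices of a clique to the indices $i\le b$. Set the corresponding variables to one and all others to zero. Every loss equals one, so $\mathrm{OPT}\le1$.

Now take any feasible $x$ and put $s=1-\ell(x)$. Each index $i\le b$ with positive loss has a vertex $v$ with $x_{i,v}>1/2$. The constraints force these vertices to be distinct and pairwise adjacent. Hence $w^\top s\ge(b-\omega)/n$.

The vector $s$ is supported on a set of weight $\theta$. The Cauchy-Schwarz inequality therefore gives $V(s)\ge(w^\top s)^2(1-\theta)/\theta$, and

$$
F(\ell(x))=1-w^\top s+\lambda\sqrt{V(s)}\ \ge\ 1+\frac{w^\top s}{1-2\theta}\ \ge\ 1+\Big(1-\frac\omega b\Big)G(\lambda). \tag{D.1}
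$$

**Conclusion.** By (D.1), an algorithm with suboptimality $(1-\epsilon)G(\lambda)$ distinguishes $\omega\ge b$ from $\omega\le\epsilon b/2$. Taking $n$ polynomial in $b$ with $n^\alpha\ge36b$ proves (i). Taking $n=3b$ and using $k<4b$ proves (ii).

Finally, if $\omega<b$, then (D.1) gives $\mathrm{OPT}\ge1+1/n$. An algorithm with suboptimality $1/(2n)$ thus decides whether $\omega\ge b$. With $n=3b$, this proves (iii). ∎
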